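# Equivalence of Gaussian and of binary canonical Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The canonical Bayesian network of an ancestral graph has one hidden variable for each bi-directed edge. We determine when two such networks induce the same observed model, with all equality and inequality constraints taken into account. In the Gaussian case, two maximal ancestral graphs do so if and only if they are Markov equivalent once the hidden variables on or between bi-directed cycles are revealed. For binary observed variables and hidden variables with $k$ states we obtain a different criterion, which depends on $k$. As a consequence we solve a problem of Drton and Garcia, by characterizing the Markov equivalence classes in which all canonical networks impose the same constraints.

Running title: Equivalence of canonical Bayesian networks

Key words: ancestral graph, Bayesian network, hidden variables, inequality constraints, Markov equivalence

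## 1 Introduction

Two directed acyclic graphs (DAGs) define the same model exactly when they have the same adjacencies and unshielded colliders (Verma & Pearl, 1990). When some variables are hidden, the conditional independences that remain are described by ancestral graphs (Richardson & Spirtes, 2002), whose Markov equivalence is also well understood. Hidden variables impose further constraints, however. Markov equivalence therefore does not tell us which hidden variable models can be distinguished by data.

The simplest hidden variable explanation of an ancestral graph is its *canonical DAG*, in which each edge $a\leftrightarrow b$ is replaced by $a\leftarrow h_{ab}\to b$. Drton & Garcia studied the four ancestral graphs equivalent to $1\to2\leftrightarrow3\leftarrow4$. They found that the four canonical DAGs induce a single observed model when all variables are Gaussian, and again when all variables are binary. They asked which conditions on a graph lead to this behaviour.

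Drton & Yu (2010) described the Gaussian model of a bi-directed cycle, and showed that the canonical DAG of a bi-directed graph imposes no inequalities exactly when the graph is a forest. The algebraic equivalence of van Ommen & Mooij (2017) disregards such inequalities. For discrete models with unrestricted hidden state spaces, Henson *et al.* (2014) and Evans (2016) gave sufficient conditions for equivalence, Evans (2023) characterized equivalence to a DAG, and Ansanelli *et al.* (2025) classified the structures on three observed variables and partly those on four. Bounding the number of hidden states creates additional constraints (Drton & Garcia; Zjawin *et al.*, 2021). We know of no earlier equivalence criterion in either of the two settings of Drton & Garcia.

We give one for each. Section 2 collects the graphical facts that we use. Our main result, in Section 3, treats the Gaussian case. It shows that the observed covariance model determines the Markov equivalence class of a larger graph, in which certain hidden variables are treated as observed. Section 4 treats binary variables whose hidden parents have any fixed number of states. Both criteria can be checked in polynomial time. In Section 5 we compare them and answer the question of Drton & Garcia.

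## 2 Ancestral graphs and Markov equivalence

Our graphs have vertex set $V$ and at most one edge between any two vertices. Edges are directed or bi-directed, and the ends of a bi-directed edge are *spouses*. A graph is *ancestral* if it has no directed cycle and no vertex is an ancestor of one of its spouses. We write $\mathrm{pa}(a)$ for the parents of $a$, $\mathrm{an}(a,b)$ for the set consisting of $a$, $b$ and their ancestors, and $G_W$ for the subgraph induced by $W$.

Each end of an edge carries a *mark*, which is a tail or an arrowhead. We write $a\ast\!\!\to b$ for an edge with an arrowhead at $b$. A triple $a\ast\!\!\to b\leftarrow\!\!\ast\, c$ is a *collider*, and it is *unshielded* if $a$ and $c$ are not adjacent. In an ancestral graph, for adjacent $a$ and $c$,

$$a\ast\!\!\to b\to c\quad\text{or}\quad a\to b\ast\!\!\to c\qquad\Longrightarrow\qquad a\ast\!\!\to c. \tag{1}$$

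Suppose $G$ and $G'$ have the same adjacencies and unshielded colliders, and $u\leftrightarrow v$ in both. Then

$$y\ast\!\!\to u\text{ in }G\quad\text{and}\quad u\to y\text{ in }G'\qquad\Longrightarrow\qquad v\ast\!\!\to y\text{ in }G'. \tag{2}$$

Indeed, $(v,u,y)$ is a collider in only one of the graphs, so it is shielded and (1) applies.

An ancestral graph is *maximal* if any two non-adjacent vertices are m-separated by some set. Equivalently, no such pair is joined by an *inducing path*, that is, a path whose inner vertices are colliders and ancestors of an end (Richardson & Spirtes, 2002).

A path $(x,q_1,\dots,q_r,b,t)$ with $r\ge1$ is *discriminating* for $b$ if $x$ and $t$ are not adjacent and each $q_i$ is a collider and a parent of $t$. Any set that m-separates $x$ and $t$ then contains every $q_i$, and it contains $b$ if and only if $b$ is not a collider. A *collider path* is a path whose inner vertices are all colliders. It is *minimal* if no proper subsequence with the same ends is a collider path.

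**Proposition 1.** *For maximal ancestral graphs $G$ and $G'$, each of the following is equivalent to Markov equivalence.*

1. *They have the same adjacencies and unshielded colliders, and on any path that is discriminating for $b$ in both graphs, $b$ is a collider in both or in neither (Spirtes & Richardson, 1996).*
2. *They have the same minimal collider paths (Zhao et al., 2005).*
3. *They are connected by changes of one mark at a time, passing through Markov equivalent maximal ancestral graphs (Zhang & Spirtes, 2005, Thm. 3).*

*Changing $a\to b$ to $a\leftrightarrow b$ is such a change if and only if there is no other directed path from $a$ to $b$, every parent of $a$ is a parent of $b$, every spouse of $a$ is a parent or spouse of $b$, and no discriminating path for $a$ ends in $a,b$ (Zhang & Spirtes, 2005, Lemma 1).*

## 3 Gaussian canonical Bayesian networks

In this section all ancestral graphs are maximal. The words cycle, chord, bridge and component refer to the bi-directed edges alone.

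### 3.1 The criterion

The Gaussian ancestral graph model $\mathbb A(G)$ consists of the covariance matrices $\Sigma$ of the solutions of $X=BX+\varepsilon$. Here $B$ is supported on the directed edges, and the off-diagonal part of $\Omega=\mathrm{Cov}(\varepsilon)>0$ is supported on the bi-directed edges. This model comprises all $\Sigma>0$ that are Markov to $G$, and the independences common to its members are exactly the m-separations (Richardson & Spirtes, 2002, §§7–8).

The error $\varepsilon_v$ is the residual of $X_v$ on its parents. Thus $\omega_{uv}$ is a rational function of $\Sigma$, defined whenever $\Sigma_{\mathrm{pa}(u)}$ and $\Sigma_{\mathrm{pa}(v)}$ are invertible. Also, $\det\Sigma=\det\Omega$.

Let $\mathbb D(G)$ be the set of observed covariance matrices of the non-singular normal distributions that are Markov to the canonical DAG. For these, $\Omega$ is a positive diagonal matrix plus one positive semidefinite term of rank at most one for each bi-directed edge. Let $\bar\Omega$ be $\Omega$ with each off-diagonal entry replaced by $-|\omega_{uv}|$. Then

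$$\mathbb D(G)=\{\Sigma\in\mathbb A(G)\mid\bar\Omega>0\}; \tag{3}$$

compare Boman *et al.* (2005) and Drton & Yu (2010, Lemma 5.1). Necessity holds because the sign of each edge term can be changed. Conversely, if $\bar\Omega>0$, then $\bar\Omega^{-1}\mathbf 1$ is a positive vector. Rescaling by it makes $\Omega$ strictly diagonally dominant, and such a matrix has the required form.

If there is no cycle, changing the signs of variables turns $\Omega$ into $\bar\Omega$, so $\mathbb D(G)=\mathbb A(G)$. For a connected graph that contains a cycle, let $\Lambda$ be its Laplacian with the sign of one cycle edge reversed. Then $\Lambda>0$ and $\bar\Lambda\mathbf 1=0$. Hence $\mathbb D(G)\ne\mathbb A(G)$ whenever $G$ has a cycle. We also note that

$$\bar\Omega\ \text{positive semidefinite},\quad\bar\Omega_L\mathbf 1=0\qquad\Longrightarrow\qquad\omega_{vt}=0\quad(v\in L,\ t\notin L), \tag{4}$$

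because the indicator vector of $L$ must lie in the kernel of $\bar\Omega$.

Call an edge or a vertex *cyclic* if it lies on a cycle. The *core* of $G$ consists of the cyclic edges and the edges on bi-directed paths between cyclic vertices. Their ends are the *core vertices*.

For a set $E$ of bi-directed edges, let $G^E$ be obtained by replacing each $u\leftrightarrow v$ in $E$ by $u\leftarrow h_{uv}\to v$, with $h_{uv}$ now an ordinary vertex. If $E$ contains all cyclic edges, then $G^E$ is maximal. To see this, note that by ancestrality an inducing path with inner vertices has only bi-directed edges. If its ends were not adjacent in $G^E$, maximality of $G$ would join them by an edge of $E$. The path would then lie on a cycle of $G$, although its edges are not in $E$.

**Theorem 2.** *Let $G$ and $G'$ be maximal ancestral graphs. Then $\mathbb D(G)=\mathbb D(G')$ if and only if they have the same core $K$ and the graphs $G^K$ and $G'^K$ are Markov equivalent.*

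The condition can be tested in polynomial time by the algorithm of Ali *et al.* (2009).

*Proof of sufficiency.* The graph $G^K$ has no cycle and has the same canonical DAG as $G$. Hence $\mathbb D(G)$ is the $V$-margin of $\mathbb D(G^K)=\mathbb A(G^K)$, which depends only on the Markov equivalence class of $G^K$. □

For the proof of necessity, we assume from now on that $\mathbb D(G)=\mathbb D(G')$. Primes denote the parameters of $G'$. By (3), $\mathbb D(G)$ is a non-empty open subset of $\mathbb A(G)$, so the two sets satisfy the same polynomial equations. Thus $G$ and $G'$ are Markov equivalent. Considering the matrices $\Sigma_W\oplus I$ shows that $\mathbb D(G_W)=\mathbb D(G'_W)$ for every $W$.

### 3.2 Recovering the cycles

We first study the boundary of the model when there is only one cycle. Suppose that $G$ and $G'$ each have exactly one cycle, both with vertex set $C$, and that $V$ is $C$ or $C\cup\{y\}$. Let $J$ and $J'$ be the components that contain $C$. A star indicates that the sign of one cycle edge has been reversed.

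For an edge $e$ of the cycle of $G$, let $Z_e$ be the variety of complex parameters $(B,\Omega)$ of $G$ defined by

$$\omega_e=0,\qquad\det\Omega_J=0.$$

We regard $\Omega'$ as a rational function of $(B,\Omega)$.

**Lemma 3.**

1. *The function $\det\Omega'^{*}_{J'}$ vanishes on $Z_e$ wherever it is defined.*
2. *Suppose that no vertex is a child in $G'$ of all of $C$. Then $e$ is an edge of the cycle of $G'$, and $\omega'_e$ vanishes on $Z_e$ wherever it is defined.*

*Proof.* The determinant of a generic symmetric matrix supported on a connected graph is irreducible. Indeed, it is linear in each diagonal entry and contains their product with coefficient one. A proper factorization would therefore split the diagonal entries into two non-empty sets. Specializing to an edge $uv$ between these sets would factor $\omega_{uu}\omega_{vv}-\omega_{uv}^2$. It follows that $f=\det\Omega_J^*$ and $Z_e$ are irreducible.

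Up to sign changes of the variables, $\bar\Omega$ equals $\Omega$ or $\Omega^*$. Deleting a vertex of $C$ leaves a forest, on which $\Omega^*$ is positive definite whenever $\Omega$ is. Hence $\mathbb D(G)$ is cut out of $\mathbb A(G)$ by $f>0$, and likewise by $f'=\det\Omega'^*_{J'}>0$.

At $\Omega_J=\Lambda$ we have $f=0$ and $\partial f/\partial\omega_{uu}>0$ for $u\in C$. The nearby real zeros of $f$ are therefore Zariski dense in $\{f=0\}$. They are boundary points of the model, so $f'$ vanishes at them. Since $Z_e\subseteq\{f=0\}$, part 1 follows.

For a cycle edge $pq\ne e$ of $G$, let $\Sigma^{pq}$ be the point of $Z_e$ at which $X_p=X_q$ and the variables are otherwise independent and standard normal. Every vertex $w$ has a non-parent in $G'$ that lies on $C$. If $pq\ne e$ is a cycle edge at this non-parent, then the regression of $w$ in $G'$ is defined at $\Sigma^{pq}$. So $\Omega'$ is defined on a dense open subset of $Z_e$. Expanding the determinant gives

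$$\det\Omega'^*=\det\Sigma\pm4\det\Omega'_{V\setminus C}\prod_{pq}\omega'_{pq},$$

where the product is over the cycle of $G'$. Both $\det\Omega'^*$ and $\det\Sigma$ vanish on $Z_e$. By irreducibility, so does one factor of the last term.

This factor is not $\omega'_{yy}$, which equals one at the point just chosen for $w=y$. Now let $pq\ne e$ be a cycle edge of $G'$.

- If $p\leftrightarrow q$ in $G$, then $\omega'_{pq}=1$ at $\Sigma^{pq}$.
- If $p\to q$ in $G$, choose a cycle edge $qr\ne e$ of $G$. Put $X_q=X_p+X_r$, and let all other variables be independent and standard normal. This is a point of $Z_e$, with $\varepsilon_q=\varepsilon_r$. At this point $\varepsilon'_p=X_p$, and $\varepsilon'_q$ is $X_p$ or $X_p+X_r$. Again $\omega'_{pq}=1$.

The vanishing factor must therefore be $\omega'_e$. □

We return to general $G$ and $G'$.

**Lemma 4.** *The graphs have the same cyclic edges. Moreover, if $u\leftrightarrow v$ is cyclic and $y$ is adjacent to both ends, then $y$ cannot be a parent of an end in one graph and a child of an end in the other.*

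*Proof.* The vertex sets of chordless cycles are the minimal sets $W$ with $\mathbb D(G_W)\ne\mathbb A(G_W)$, so they are the same in both graphs. By Lemma 3, so are their edges. Every cyclic edge lies on a chordless cycle, which proves the first claim.

Suppose now that $y\to u$ in $G$ and that $y$ is a child of $u$ or $v$ in $G'$. By (1), $y\ast\!\!\to v$ in $G$, and $y$ is a parent of neither $u$ nor $v$ in $G'$. Take a chordless cycle $C$ through $uv$, and restrict both graphs to $C\cup\{y\}$.

*Case 1: there is no other cycle.* Let $r\neq v$ be the other neighbour of $u$ on $C$. Put $X_u=X_y+X_r$. Let the remaining variables be standard normal and uncorrelated, except that $\mathrm{Cov}(X_y,X_v)=1/2$. This is a point of $Z_{uv}$. At it, $\varepsilon'_u=X_u$ and $\varepsilon'_v=X_v$, so $\omega'_{uv}=1/2$.

This contradicts part 2 of Lemma 3, unless $y$ is a child in $G'$ of all of $C$. In that event $J'=C$, and $\Omega'_C=\Sigma_C$ is positive definite and supported on the path $r,u,v$. This contradicts part 1.

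*Case 2: $y\notin C$ has at least two spouses on $C$.* Let $s\ne u$ and $s'$ be the first and the last of them on the path from $u$ to $v$ that avoids the edge $uv$. If they are not consecutive, then $u,\dots,s,y,s',\dots,v$ is a chordless cycle, and Case 1 applies to it.

So let $s\leftrightarrow s'$. Any edge between $y$ and $C\setminus\{s,s'\}$ is directed in both graphs. Starting from $u$ and applying (1) and (2) repeatedly, we find that every $a\in C\setminus\{s,s'\}$ satisfies $y\to a$ in $G$ and $a\to y$ in $G'$. Take $a$ next to $s$. Unless $a\leftrightarrow s'$, Case 1 applies with the graphs exchanged to the vertex $a$, the edge $ys$ and the triangle $\{y,s,s'\}$.

If $a\leftrightarrow s'$, take independent standard normal variables $\xi_1,\xi_2,\xi_3$ and put

$$X_y=\xi_1,\qquad X_a=\xi_1+\xi_2,\qquad X_s=\xi_1+\xi_3,\qquad X_{s'}=\xi_2+\xi_3.$$

This point is in the closure of $\mathbb D(G)$, with the $\xi_i$ as hidden variables. The matrix $\Omega'$ is continuous there, so $\bar\Omega'$ is positive semidefinite. Its block on $\{a,s,s'\}$ is the Laplacian of a triangle. But $\varepsilon'_y=(\xi_1-\xi_2)/2$ gives $\omega'_{ys}=1/2$, contrary to (4). □

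### 3.3 Paths attached to a cycle

A *lollipop* is a vertex set whose bi-directed edges form a cycle with one path attached. Its *tip* is the far end of the path. The path may have length zero, in which case the tip is a chosen vertex of the cycle.

**Lemma 5.** *Let $L$ be a lollipop in $G$ with tip $b$, and let $t\notin L$. Suppose that, in $G$, the only spouse of $t$ in $L$ is $b$, and the spouses of $b$ in $L$ are parents of $t$. Suppose that all marks on the edges of the lollipop are arrowheads in $G'$, except possibly the mark at $b$ when the path has positive length. Then in $G'$ the edge $bt$ and the lollipop edges at $b$ all have arrowheads at $b$.*

*Proof.* Assume otherwise. Suppose first that some $w\in L\setminus\{b\}$ is not a parent of $t$ in $G$, and choose it nearest to $b$. It is a spouse of a parent of $t$, so it is not a child of $t$. Hence $w$ is not adjacent to $t$, and a shortest lollipop path from $w$ to $b$, followed by $t$, is discriminating in $G$. A set that m-separates $w$ and $t$ contains the vertices between $w$ and $b$ and omits $b$. Given this set, the same path is m-connecting in $G'$. This contradicts Markov equivalence.

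Thus all of $L\setminus\{b\}$ are parents of $t$ in $G$. Restrict to $L\cup\{t\}$. Let $X_L$ have covariance matrix $\Lambda+\delta I$, where $\Lambda$ belongs to the lollipop and $\delta>0$. Let $X_t$ be $X_b$ plus independent standard normal noise.

This distribution lies in $\mathbb D(G')$. If all lollipop edges are bi-directed in $G'$, then $b\to t$, and the claim follows from (3). Otherwise $b\to q$ for the neighbour $q$ of $b$. We then regress $X_q$ on $X_b$ and generate $(X_b,X_t)$ through their own edge. The errors on $L\setminus\{b\}$ are independent of this pair. They satisfy (3), because taking the Schur complement at a leaf commutes with $\Omega\mapsto\bar\Omega$.

The distribution therefore lies in $\mathbb D(G)$. Its parameters there satisfy $\Omega_L=\Lambda+\delta I$ and $\omega_{bt}=\mathrm{Var}(X_b\mid X_{L\setminus\{b\}})$. Since $\Lambda>0$, this variance has a positive limit as $\delta\to0$. This contradicts (4). □

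**Lemma 6.** *Let $E$ be the set of cyclic edges, or let $E$ be the core of both graphs. If $G$ and $G'$ have the same marks at every vertex incident to $E$, then $G^E$ and $G'^E$ are Markov equivalent.*

*Proof.* We verify part 1 of Proposition 1. The adjacencies agree. The only unshielded triples $(p,m,q)$ that need attention are those for which $p\leftrightarrow q$ is in $E$ and $m\in V$ is not incident to $E$. Suppose that $m$ is a collider in $G$ and that $m\to p$ in $G'$. The marks at $p$ agree, so $m\leftrightarrow p$ in $G$. As $m$ is not cyclic, $q\to m$ in $G$, and hence in $G'$. Then $q$ is an ancestor of its spouse $p$ in $G'$, which is impossible.

Let $(x,q_1,\dots,q_r,b,t)$ be discriminating in both graphs, with $b$ a collider in $G^E$ only. Then $q_1\leftrightarrow\dots\leftrightarrow q_r\leftrightarrow b\leftrightarrow t$ is a path of bridges of $G$ that are not in $E$. There are three cases.

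- If $x\in V$ is not adjacent to $t$ in $G$, we contradict the Markov equivalence of $G$ and $G'$.
- If $x\leftrightarrow t$ is in $E$, then ancestrality gives $x\leftrightarrow q_1$, and the bridges lie on a cycle.
- If $x$ is a new vertex, then $q_1$ is incident to $E$. Take a shortest path in $E$ from $q_1$ to a cyclic vertex, and a chordless cycle through that vertex. Together with $q_1,\dots,q_r,b$ these form a lollipop. Its path edges and $bt$ are bridges, so Lemma 5 applies. It makes $b$ a collider in $G'$, a contradiction. □

*Proof of necessity in Theorem 2.* We first show that the marks at cyclic vertices agree. Let $u$ lie on a chordless cycle $C$, with $y\ast\!\!\to u$ in $G$ and $u\to y$ in $G'$. By (2), both neighbours of $u$ on $C$ are adjacent to $y$. By Lemma 4, $y$ is not a parent in $G$ of $u$ or of these neighbours. So $y\leftrightarrow u$ in $G$. This edge is not cyclic, as it is directed in $G'$. Hence $y\notin C$, its only spouse on $C$ is $u$, and both neighbours are parents of $y$. This contradicts Lemma 5.

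By Lemma 6, $G^E$ and $G'^E$ are now Markov equivalent when $E$ is the set of cyclic edges. Any other core edge of $G$ lies on a path of bridges $v_0\leftrightarrow\dots\leftrightarrow v_n$ with cyclic ends. Adding new vertices $h\to v_0$ and $h'\to v_n$ gives a minimal collider path of $G^E$. By Proposition 1 it is a collider path of $G'^E$, so the edges $v_iv_{i+1}$ belong to the core of $G'$. By symmetry, the cores are equal.

Finally, let $v_0$ be a non-cyclic core vertex with $y\ast\!\!\to v_0$ in $G$ and $v_0\to y$ in $G'$. Two core paths of bridges leave $v_0$ through different edges and end at cyclic vertices. They lie in different components of $G'$ with $v_0$ deleted. So for one of them, say $v_0,v_1,\dots,v_n$, no $v_i$ equals $y$ or is a spouse of $y$ in $G'$.

Suppose that $y\ast\!\!\to v_i$ in $G$ and $v_i\to y$ in $G'$. By (2), $v_{i+1}\to y$ in $G'$. If also $v_{i+1}\to y$ in $G$, then $y\leftrightarrow v_i$ in $G$. This contradicts Lemma 5 for the lollipop formed by $v_i,\dots,v_n$ and a chordless cycle through $v_n$. Thus $y\ast\!\!\to v_{i+1}$ in $G$. By induction the disagreement reaches the cyclic vertex $v_n$, which we have excluded.

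The marks at all core vertices therefore agree, and Lemma 6 with $E=K$ completes the proof. □

**Example 7.** Split $V$ into two sets $V_1,V_2$ of size at least three, and make each a bi-directed clique. Join each $u\in V_1$ to each $v\in V_2$ by either $u\to v$ or $u\leftrightarrow v$. These $2^{|V_1||V_2|}$ ancestral graphs are complete, so they are all Markov equivalent. Their cores differ, so their Gaussian hidden variable models are pairwise distinct.

Marks outside the core can matter as well. Take a bi-directed triangle $u,v,w$, an edge $u\leftrightarrow b$, and a common child $t$ of $u,v,w$. Adding $b\to t$ or $b\leftrightarrow t$ gives two Markov equivalent graphs that agree at all core vertices. Their models differ, because the path $(h_{uv},u,b,t)$ is discriminating. □

## 4 Binary canonical Bayesian networks

### 4.1 The criterion

Fix an integer $k\ge2$. Let $\mathbb D_k(G)$ be the set of observed distributions of the canonical DAG when the observed variables are binary and each hidden variable has $k$ states. Drton & Garcia consider $k=2$. Maximality is not needed in this section.

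A *$k$-move* replaces $a\leftrightarrow b$ by $a\to b$, provided that

$$b\text{ is the only spouse of }a,\qquad\mathrm{pa}(a)\subseteq\mathrm{pa}(b),\qquad 2^{|\mathrm{pa}(a)|}<k.$$

The result is again ancestral. Without the bound involving $k$, this move is a special case of rules of Henson *et al.* (2014) and Evans (2016). A graph is *$k$-reduced* if no move applies. A *$k$-reduction* of $G$ is any $k$-reduced graph reached from $G$ by moves.

**Theorem 8.** *Let $G$ and $G'$ be ancestral graphs, and choose a $k$-reduction of each. Then $\mathbb D_k(G)=\mathbb D_k(G')$ if and only if the two reductions have the same bi-directed edges and Markov equivalent canonical DAGs.*

*Proof of sufficiency.* It is enough to show that a move preserves the model. Summing out the hidden variable $H_{ab}$ leaves a conditional distribution of $X_a$ given its parents, and one of $X_b$ given $X_a$ and its other observed and hidden parents. This gives one inclusion.

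Conversely, let $a\to b$. Write $X_a=1\{U\le p(X_{\mathrm{pa}(a)})\}$ with $U$ uniform on $[0,1]$. The values of $p$ cut $[0,1]$ into at most $k$ intervals. Let $H_{ab}$ be the interval that contains $U$. Then both $a$ and $b$ can compute $X_a$. □

### 4.2 Small configurations

We prove necessity with distributions in which one variable copies another, a device due to Fritz (2012). Each model is the closure of its strictly positive part, so distinct models also differ in strictly positive distributions.

Represent each $X_v$ as a function of its *inputs*: its observed parents, its hidden parents and independent noise $U_v$. We say that $v$ *knows* a random variable if that variable is almost surely a function of the inputs of $v$. A *coin* is a fair binary variable. Along any edge $u\ast\!\!\to v$, the vertex $u$ can output a coin that $v$ knows.

Let $r$ be the least integer with $2^r\ge k$. For an edge $a\leftrightarrow b$ we use three terms.

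- The pair $(a,b)$ is *tight* if no proper ancestor of $a$ is a spouse of $b$.
- A vertex $x\ne b$ *anchors* $(a,b)$ if either $x\ast\!\!\to a$ and $x$ is not adjacent to $b$, or $x\leftrightarrow a$ and $b\ast\!\!\to x$.
- A triple $(a,b,c)$ is a *hinge* if $a\leftrightarrow b\leftrightarrow c$ and $a\to c$. Its *last edge* is $b\leftrightarrow c$.

**Lemma 9.** *Let $a\leftrightarrow b$, and suppose that $b$ knows $X_a$. Put $A=\mathrm{an}(a,b)\setminus\{a,b\}$.*

1. *If $(a,b)$ is tight, then $a$ knows $\mathrm E[X_a\mid X_A]$.*
2. *If $x$ anchors $(a,b)$ and $A\subseteq\{x\}$, then $X_x\perp\!\!\!\perp X_a\mid X_{\mathrm{pa}(x)}$.*
3. *If $A$ consists of $r$ common parents of $a$ and $b$, and $X_A$ has full support, then $1$ and the $2^r$ numbers $P(X_a=1\mid X_A=x_A)$ are linearly dependent over $\mathbb Q$.*

*Proof.* The pair is tight in all three cases. Hence $U_b$ and the hidden parents of $b$ other than $H_{ab}$ are jointly independent of $(X_A,X_a,H_{ab})$. It follows that $X_a$ is a function of $(X_{\mathrm{pa}(b)},H_{ab})$.

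It is also a function of the inputs of $a$. The pair $(H_{ab},U_a)$ is independent of $X_A$ together with the other inputs of $a$. Integrating it out of both expressions proves part 1.

In part 2, $b$ has no parents, so $X_a$ is a function of $H_{ab}$. The hidden parents and the noise of $x$ are independent of $(X_{\mathrm{pa}(x)},H_{ab})$, which gives the claim.

In part 3, each of the $2^r+1>k$ numbers is a sum of some of the $k$ probabilities of $H_{ab}$. □

From now on we assume that $\mathbb D_k(G)=\mathbb D_k(G')$. Setting the variables outside $W$ to zero shows that $\mathbb D_k(G_W)=\mathbb D_k(G'_W)$; compare Evans (2016).

**Lemma 10.**

1. *The graphs $G$ and $G'$ have the same adjacencies, unshielded colliders and bi-directed triangles.*
2. *Let $a,b,c$ be pairwise adjacent in an ancestral graph, with $b\ast\!\!\to a$. Unless $(a,b,c)$ is a hinge or a bi-directed triangle, their three edges allow $b$ and $c$ to output a common coin that $a$ knows.*

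*Proof.* Two vertices can output a common coin exactly when they are adjacent. Three connected vertices can do so exactly when they form neither an unshielded collider nor a bi-directed triangle. In the triangle, $X_a=X_b$ forces $X_a\perp\!\!\!\perp X_c$ by part 2 of Lemma 9.

For part 2, suppose first that $b$ or $c$ is a parent of $a$. Then $b$ and $c$ share the coin along their own edge. Otherwise $a\leftrightarrow b$, and the edge $bc$ is directed. If $b\to c$, use $H_{ab}$ as the coin. If $c\to b$, then $c\leftrightarrow a$ by (1), and we use $H_{ac}$. □

**Lemma 11.**

1. *If $(a,b,c)$ is a hinge of $G$ and $x$ anchors $(a,b)$, then $(a,b,c)$ is a hinge of $G'$, and $x\ast\!\!\to a$ in $G'$.*
2. *If the ends of $a\leftrightarrow b$ have a set $S$ of $r$ common parents in $G$, then in $G'$ we have $a\leftrightarrow b$, $s\ast\!\!\to a$ and $s\ast\!\!\to b$ for all $s\in S$.*

*Proof.* For part 1, restrict to $\{x,a,b,c\}$. With independent coins $\lambda$ and $\mu$, define a distribution $P$ by

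$$X_x=\lambda,\qquad X_a=\lambda\mu,\qquad X_b=X_c=\mu.$$

If $b\to x$ in $G$, we also use the variant $\tilde P$ in which $X_x=X_a$.

Neither distribution lies in $\mathbb D_k(G)$. The pair $(b,c)$ is tight and $c$ knows $X_b$. By Lemma 9, $b$ knows the conditional expectation of $\mu$ given the other ancestors of $b$ and $c$. This equals one exactly when $X_a=1$, so $b$ knows $X_a$. Part 2 of Lemma 9 now gives an independence that is false, since $\mathrm{pa}(x)\subseteq\{b\}$.

If $x$ is not a child of $b$ in $G$, then $x\ast\!\!\to a$ and $b\ast\!\!\to a$ in $G'$ by Lemma 10. By the same lemma, $G'$ realizes $P$ unless $(a,b,c)$ is a hinge of $G'$.

If $b\to x$ in $G$, the configuration is symmetric under exchanging $(a,x)$ with $(b,c)$. We may thus assume that $b\ast\!\!\to a$ in $G'$. Unless $(a,b,c)$ is a hinge of $G'$, that graph realizes $P$ if $x\ast\!\!\to a$, and $\tilde P$ if $a\to x$. So $(a,b,c)$ is a hinge of $G'$. In particular $a\ast\!\!\to b$, and the symmetric argument shows that $(b,a,x)$ is a hinge too.

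For part 2, restrict to $S\cup\{a,b\}$. Choose algebraically independent positive numbers $\theta$ and $\theta_s$, $s\in S$. Consider any distribution in which $X_S$ has full support, $X_a=X_b$, and

$$P(X_a=0\mid X_S=x_S)=\Big(1+\theta\prod_{s\in S}\theta_s^{x_s}\Big)^{-1}.$$

As functions of $\theta$, these expressions have distinct poles. Together with $1$ they are therefore linearly independent over $\mathbb Q$. By Lemma 9, no such distribution lies in $\mathbb D_k(G)$.

Suppose the conclusion fails. If the edge $ab$ is directed in $G'$, say $a\to b$, let $S_1$ contain the $s\in S$ with $s\ast\!\!\to a$. If $a\leftrightarrow b$, let $S_1$ contain those with arrowheads at both $a$ and $b$. In the latter case $2^{|S_1|}<k$, and no $s$ is a spouse of both $a$ and $b$.

In either case the vertices of $S_1$ can output independent coins, and $X_a=X_b$ can be given any conditional distribution given these coins. When $a\leftrightarrow b$, this uses the interval construction of Section 4.1. Every other $s\in S$ is a child of $a$ or $b$. Draw these variables independently given $X_a$, with odds ratios $\theta_s$. A suitable logistic choice of $P(X_a\mid X_{S_1})$ then yields the displayed probabilities, a contradiction. □

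### 4.3 Reduced graphs

For an edge $a\leftrightarrow b$ of a $k$-reduced graph, at least one of the following holds.

- **(R1)** The pair $(a,b)$ has an anchor.
- **(R2)** Some parent of $a$ is a spouse of $b$.
- **(R3)** Some spouse of $a$ is a parent of $b$.
- **(R4)** The vertices $a$ and $b$ have $r$ common parents.

Indeed, if (R1) fails, every spouse of $a$ other than $b$ is a parent of $b$. If (R2) fails too, then $\mathrm{pa}(a)\subseteq\mathrm{pa}(b)$, and in particular $(a,b)$ is tight. If (R3) also fails, only (R4) can prevent a move.

In cases (R2) and (R3) the edge is the last edge of a hinge. So an edge that is the last edge of no hinge satisfies (R4) or is anchored in both directions.

**Lemma 12.** *If $G$ is $k$-reduced, then every bi-directed edge and every hinge of $G$ occurs in $G'$.*

*Proof.* We treat an edge $b\leftrightarrow c$ together with all hinges that have it as last edge, by induction on $|\mathrm{an}(b,c)|$ in $G$. Every other bi-directed edge inside $\mathrm{an}(b,c)$ has a smaller set of ancestors.

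Suppose there is no such hinge. Case (R4) is covered by Lemma 11. Otherwise both directions are anchored. If an anchor of $(b,c)$ is a child of $c$, or vice versa, part 1 of Lemma 11 applies. In the remaining cases the edge lies in a bi-directed triangle or in two unshielded colliders, and Lemma 10 applies.

Now let $(a,b,c)$ be a hinge. By induction, $a\leftrightarrow b$ in $G'$.

*Step 1: the case in which $(b,c)$ is not tight.* Let $e$ be a spouse of $c$ and a proper ancestor of $b$. Then $e\leftrightarrow c$ in $G'$. In $G$, ancestrality forces $a$ and $e$ to be spouses or non-adjacent. If they are spouses, the hinge $(a,e,c)$ gives $a\to c$ in $G'$. If they are not adjacent, Lemma 10 gives $a\ast\!\!\to c$ in $G'$.

Suppose $c\to b$ in $G'$. Then $a\to c$ is impossible there, so $a\leftrightarrow c$ and $e$ is not adjacent to $a$. Thus $(c,a,b)$ is a hinge of $G'$, and $e$ anchors $(c,a)$. Lemma 11 makes it a hinge of $G$, which it is not.

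Suppose $b\to c$ in $G'$. Let $w$ precede $b$ on a directed path from $e$ in $G$. By Lemma 10, $w$ is adjacent to $c$, and ancestrality gives $w\leftrightarrow c$ in $G$. So $(w,c,b)$ is a hinge, and the spouse $a$ of $b$ is a proper ancestor of $c$. The argument just given, with $b$ and $c$ exchanged, excludes $b\to c$.

Hence $b\leftrightarrow c$ in $G'$. As no new bi-directed triangle can arise, $a\to c$. In the remaining steps we assume that $(b,c)$ is tight.

*Step 2: choice of a subgraph.* Start at $f=a$. While $(f,b)$ satisfies (R2) but not (R1), move to a parent of $f$ that is a spouse of $b$. This gives a directed path $\pi$ of spouses of $b$, from some vertex $d$ to $a$. The pair $(d,b)$ is anchored or tight, and $(f,b)$ has no anchor for any other $f$ on $\pi$.

Next, extend the sequence $d,b$ to the left. Its first two terms $(p,q)$ will always be anchored or tight. Stop if they are anchored. Otherwise they are tight, so (R2) fails. Stop if (R3) fails too, in which case (R4) holds. In the remaining case, prepend a vertex $p'$ that is ancestrally minimal among the spouses of $p$ other than $q$. Then $p'\to q$, and $(p',p)$ is tight.

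The sets of ancestors shrink at each step. We therefore end with distinct vertices $a_0,\dots,a_m=d,\ a_{m+1}=b$ such that

$$a_i\leftrightarrow a_{i+1},\qquad a_i\to a_{i+2},\qquad(a_i,a_{i+1})\text{ is tight for }1\le i\le m. \tag{5}$$

We also have either an anchor $x$ of $(a_0,a_1)$ or a set $S$ of $r$ common parents. Let $W$ consist of these vertices, $\pi$ and $c$. Tightness will be needed only in $G_W$.

The vertices of $S$, or an anchor with $x\to a_0$, are proper ancestors of $a_0$ and so differ from all the others. An anchor with $x\leftrightarrow a_0$ cannot be $c$ or some $a_j$, by tightness. It may, however, equal a vertex $f\ne d$ of $\pi$.

In that event $a_0\to b$, because $(f,b)$ has no anchor. Moreover $a_0$ is not an ancestor of $d$, so $m$ is odd and $a_1$ is $d$ or an ancestor of $d$. We shorten $\pi$ to start at $f$, and redefine $W$ according to the following cases.

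- If $a_1$ is not a parent of $f$, use the sequence $a_0,f,b$ with anchor $a_1$. It satisfies (5), since $f$ has no parent in $W$.
- If $a_1\to f$ and $m\ge3$, use the sequence $a_1,a_0,f,b$ with anchor $a_2$. In $G_W$, the vertex $a_0$ has no parent and the only proper ancestor of $f$ is $a_1$. Tightness of $(d,b)$ shows that $a_1$ is not a spouse of $b$, so (5) holds.
- If $a_1\to f$ and $m=1$, keep the sequence $a_0,a_1,b$ with anchor $f$. We call this the *square case*.

In the first two cases we relabel the new sequence as in (5). Thus, except in the square case, $\pi$ starts at $a_m$ and avoids $x$.

*Step 3: a distribution.* Let $\lambda_0,\dots,\lambda_m,\mu$ be independent coins, and let $Y=\lambda_m$. Put

$$X_x=\lambda_0,\qquad X_{a_i}=\lambda_i\lambda_{i+1}\ \ (i<m),$$
$$X_v=Y\ \ (v\in\pi\setminus\{a\}),\qquad X_a=Y\mu,\qquad X_b=X_c=\mu.$$

If we have $S$ in place of $x$, let $X_S$ consist of independent coins. Draw $\lambda_0$ given $X_S$ with $2^r$ success probabilities that, together with $1$, are linearly independent over $\mathbb Q$. In the square case, omit the rule $X_x=\lambda_0$, and put $X_{a_1}=\lambda_1$ and $Y=(1-\lambda_0)\lambda_1$.

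Suppose that $(a,b,c)$ is not a hinge of $G'$. Then $G'_W$ realizes this distribution, as follows.

- The edges $a_{i-1}\leftrightarrow a_i$, $1\le i\le m$, occur by induction and carry the $\lambda_i$.
- Lemma 11 supplies the arrowheads at $a_0$ from $x$ or from $S$.
- Each edge $v\to v'$ of $\pi$ belongs to the hinge $(v,b,v')$, which occurs by induction. In the square case, so do $a_1\to f$ and $a_0\leftrightarrow f$.
- Part 2 of Lemma 10 supplies $\mu$.

*Step 4: the distribution is not realized by $G_W$.* Otherwise $c$ knows $X_b$. By Lemma 9, $b$ then knows $\mathrm E[\mu\mid X_A]$, where $A=\mathrm{an}(b,c)\setminus\{b,c\}$ in $G_W$.

If $a=a_m$, this expectation equals one exactly when $X_a=1$. Otherwise $Y$ is a function of $X_A$, and the expectation equals $1/2$ exactly when $Y=0$. In that case $X_{a_m}$ equals $Y$, or $Y+X_{a_0}$ in the square case, where $a_0\to b$. So $b$ always knows $X_{a_m}$.

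Suppose that $a_{i+1}$ knows $X_{a_i}$ for some $1\le i\le m$. By Lemma 9, $a_i$ knows $\mathrm E[X_{a_i}\mid X_{A_i}]$, where $A_i=\mathrm{an}(a_i,a_{i+1})\setminus\{a_i,a_{i+1}\}$. This is a fixed positive multiple of $P(\lambda_i=1\mid X_{A_i})$. That probability equals one exactly when $X_{a_{i-1}}=1$, since otherwise resetting $\lambda_i$ to zero leaves $X_{A_i}$ unchanged. Hence $a_i$ knows $X_{a_{i-1}}$.

Descending, we find that $a_1$ knows $X_{a_0}$. With $S$, this contradicts part 3 of Lemma 9. With an anchor, part 2 gives $X_x\perp\!\!\!\perp X_{a_0}\mid X_{\mathrm{pa}(x)}$.

Outside the square case, the parents of $x$ are independent of $\lambda_0$, because they are not descendants of $a_0$. So $X_x\perp\!\!\!\perp X_{a_0}$, although $X_{a_0}=1$ implies $X_x=1$. In the square case $\mathrm{pa}(x)=\{a_1\}$. Given $X_{a_1}=1$, the events $X_x=1$ and $X_{a_0}=1$ are disjoint and have positive probability. Both cases are contradictory, so $(a,b,c)$ is a hinge of $G'$. □

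*Proof of necessity in Theorem 8.* We may take both graphs to be $k$-reduced. By Lemma 12 they have the same bi-directed edges and hinges. We claim that they agree on all edges at any vertex that has a spouse.

Suppose that $u\leftrightarrow v$, with $y\to u$ in $G$ and $u\to y$ in $G'$. By (2), $v\ast\!\!\to y$ in $G'$. This edge is not bi-directed, since $(u,v,y)$ is not a hinge of $G$. So $v\to y$ in $G'$, and $y\to v$ in $G$ by (1). It follows that the whole bi-directed component of $u$ consists of children of $y$ in $G$ and of parents of $y$ in $G'$.

In this component choose $a\leftrightarrow b$ with $|\mathrm{an}(a,b)|$ minimal in $G$. It is the last edge of no hinge. If (R4) holds, choose $S\ni y$ in Lemma 11 to obtain a contradiction. So there are anchors $x$ of $(a,b)$ and $c$ of $(b,a)$.

Suppose $x$ is not adjacent to $b$. Then $x\ast\!\!\to a$ in both graphs, and the argument for (2) gives $x\ast\!\!\to y$ in $G'$. Thus $(x,y,b)$ is an unshielded collider in $G'$ but not in $G$, which is impossible. The same applies to $c$.

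Hence either $a\leftrightarrow b$ lies in a bi-directed triangle $W$, or $W=\{x,a,b,c\}$ carries the hinges $(a,b,c)$ and $(b,a,x)$. In $G$, the vertex $y$ can send a coin to all of $W$. This realizes, as the $W$-margin, a common coin in the first case and the distribution $\tilde P$ in the second. In $G'_{W\cup\{y\}}$ the vertex $y$ has no children, so this margin must lie in $\mathbb D_k(G'_W)=\mathbb D_k(G_W)$. The proofs of Lemmas 10 and 11 show that it does not. This proves the claim.

The canonical DAGs therefore have the same adjacencies. They have the same unshielded colliders by Lemma 10 and the claim, which covers the triples that contain a hidden vertex or whose ends are spouses. By Verma & Pearl (1990) they are Markov equivalent. □

## 5 Comparison within a Markov equivalence class

**Corollary 13.** *For maximal ancestral graphs and $2\le k\le\ell$,*

$$\mathbb D_k(G)=\mathbb D_k(G')\ \Longrightarrow\ \mathbb D_\ell(G)=\mathbb D_\ell(G')\ \Longrightarrow\ \mathbb D(G)=\mathbb D(G')\ \Longrightarrow\ \mathbb A(G)=\mathbb A(G').$$

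*Proof.* Every $k$-move is an $\ell$-move. Moves also preserve the Gaussian model: the hidden variable $H_{ab}$ and the two noise terms produce an arbitrary positive definite $2\times2$ covariance matrix, and regression converts this into the edge $a\to b$. The first two implications now follow from Theorem 8. The last was shown in Section 3.1. □

**Example 14.** None of the implications can be reversed in general.

- In a complete DAG on $j+2$ vertices, make the edge between the last two vertices bi-directed. This preserves $\mathbb D_k$ if and only if $k>2^j$.
- The graph $x\to a\leftrightarrow b\leftrightarrow c$ with the further edges $x\to c$ and $a\to c$ is Markov equivalent to a DAG and has empty core. It thus has the Gaussian model of that DAG. It is $k$-reduced for every $k$, so it never has the binary model of a DAG.
- The bi-directed triangle is Markov equivalent to a complete DAG but has a different core. □

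We can now answer the question of Drton & Garcia. A mark is *invariant* if it is the same in all maximal ancestral graphs of a Markov equivalence class. The invariant marks are those displayed by the partial ancestral graph of the class (Zhang, 2008).

**Theorem 15.** *For a Markov equivalence class of maximal ancestral graphs, the following are equivalent.*

1. *All members have the same Gaussian model $\mathbb D$, and the same binary model $\mathbb D_k$ for every $k$.*
2. *All members have the same model $\mathbb D_2$.*
3. *All members have the same colliders, whether shielded or not.*
4. *Whenever $a,b,c$ are pairwise adjacent and the mark at $a$ on the edge $ab$ is not invariant, every member contains $a\to c$.*

*Proof.* Statements 1 and 2 are equivalent by Corollary 13.

Consider a change from $a\to b$ to $a\leftrightarrow b$ within the class. If $a$ has no other arrowhead, the change reverses a 2-move, and it preserves both $\mathbb D_2$ and the colliders. If instead $c\ast\!\!\to a$ for some $c$, the change creates a collider. Moreover $c\ast\!\!\to b$ by Proposition 1. Both ends of $a\leftrightarrow b$ then have two arrowheads, so the edge survives every sequence of 2-moves. By Theorem 8, the change alters $\mathbb D_2$.

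Single changes connect the class. Hence statements 2 and 3 both say that no change of the second kind exists. Statement 4 also excludes such a change.

Finally, assume statement 3, and suppose that statement 4 fails for $a,b,c$. No member has the collider $(b,a,c)$. So there are members $G_1$ with $b\ast\!\!\to a\to c$ and $G_2$ with $c\ast\!\!\to a\to b$. By (1), $(a,c,b)$ is a collider in $G_1$ and $(a,b,c)$ is a collider in $G_2$. Both are therefore colliders in all members. Thus $a\leftrightarrow b\leftrightarrow c$ in $G_1$, and $a$ has no further arrowhead there.

On the way from $G_1$ to $G_2$, the edge $a\to c$ of some member $G_3$ is changed. In $G_3$ the vertex $a$ has no arrowhead, and there is no other directed path from $a$ to $c$. Every directed path out of $a$ in $G_1$ is also one in $G_3$, since the first tail to change would create a collider. So $G_1$ has no other directed path from $a$ to $c$ either.

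A discriminating path for $a$ ending in $a,c$ would require a child or spouse of $a$ that is a parent of $c$, and $G_1$ has none. By Proposition 1, $a\to c$ can be changed to $a\leftrightarrow c$ in $G_1$. This creates the collider $(b,a,c)$, a contradiction. □

The graphs of Drton & Garcia have no three pairwise adjacent vertices. Statement 4 therefore holds vacuously, which explains their observation.

## 6 Conclusion

Equality of canonical hidden variable models is decided by Markov equivalence of enlarged graphs. What differs between the Gaussian and the binary case is which hidden variables have to be revealed. In the Gaussian case they are those on or between bi-directed cycles. In the binary case they are those that survive a reduction depending on the number of hidden states. In both cases the observed model determines the marks at the children of the revealed variables, even when it satisfies no conditional independence at all.

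We have not treated undirected edges, hidden variables with more than two children, or non-maximal graphs in the Gaussian case. It would be of particular interest to extend Theorem 2 to the simplicial complexes of Drton & Yu (2010), where the sign condition (3) is no longer available.

## References

Ali, R. A., Richardson, T. S. & Spirtes, P. (2009). Markov equivalence for ancestral graphs. *Ann. Statist.* **37**, 2808–2837.

Ansanelli, M. M., Wolfe, E. & Spekkens, R. W. (2025). The observational partial order of causal structures with latent variables. `arXiv:2502.07891`.

Boman, E. G., Chen, D., Parekh, O. & Toledo, S. (2005). On factor width and symmetric H-matrices. *Linear Algebra Appl.* **405**, 239–248.

Drton, M. & Garcia, L. D. A comparison of a Gaussian and a binary ancestral graph model. Manuscript.

Drton, M. & Yu, J. (2010). On a parametrization of positive semidefinite matrices with zeros. *SIAM J. Matrix Anal. Appl.* **31**, 2665–2680.

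Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scand. J. Statist.* **43**, 625–648.

Evans, R. J. (2023). Latent-free equivalent mDAGs. `arXiv:2209.06534`.

Fritz, T. (2012). Beyond Bell's theorem: correlation scenarios. *New J. Phys.* **14**, 103001.

Henson, J., Lal, R. & Pusey, M. F. (2014). Theory-independent limits on correlations from generalized Bayesian networks. *New J. Phys.* **16**, 113043.

Richardson, T. S. & Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* **30**, 962–1030.

Spirtes, P. & Richardson, T. S. (1996). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. In *Proceedings of the 6th International Workshop on Artificial Intelligence and Statistics*.

van Ommen, T. & Mooij, J. M. (2017). Algebraic equivalence of linear structural equation models. In *Proceedings of the 33rd Conference on Uncertainty in Artificial Intelligence*.

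Verma, T. & Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence*, pp. 220–227.

Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* **172**, 1873–1896.

Zhang, J. & Spirtes, P. (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. In *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*. `arXiv:1207.1419`.

Zhao, H., Zheng, Z. & Liu, B. (2005). On the Markov equivalence of maximal ancestral graphs. *Sci. China Ser. A* **48**, 548–562.

Zjawin, B., Wolfe, E. & Spekkens, R. W. (2021). Restricted hidden cardinality constraints in causal models. In *Proceedings of the 18th International Conference on Quantum Physics and Logic*.
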